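\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtcolorbox{takeaway}{colback=black!5,colframe=black!60,boxrule=0pt,leftrule=2.4pt,fontupper=\small}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\base}{\pi_{\mathrm{base}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{\bfseries GRPO, Dr.\,GRPO, and DAPO Need Only Disagreement:\\ The Split-Group Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group-relative training with a right-or-wrong checker changes a model only when its attempts at a problem disagree. Disagreement is therefore necessary for learning. It is much less clear that it is sufficient, because the attempts can split evenly while the average update is exponentially small. This paper proves that it is. Take any finite-state softmax policy, perturb its starting point by an exponentially small amount, and train it on one prompt. GRPO, Dr.\,GRPO, and DAPO each solve the prompt after polynomially many split groups, \emph{whatever the checker computes}. No margin, Markov structure, or lower bound on the gradient is assumed. Raising the success rate from $p_0$ to $1-\varepsilon$ costs $(1/p_0+1/\varepsilon)\log(1/\varepsilon)$ rollouts times a polynomial in the size of the model. The same argument gives global convergence for every log-linear policy whose features are distinct and of equal length. The polynomial bound belongs to finite groups: on a parity checker, the large-group limit takes exponential time. The proof shows that the average update preserves a volume, so it cannot hold the run on a plateau against the sampling noise, and that the noise cannot push the run downhill before it leaves.
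\end{abstract}

\noindent\textbf{\textit{Keywords}} GRPO $\cdot$ split groups $\cdot$ global convergence $\cdot$ sampling noise $\cdot$ group size $\cdot$ RLVR

\section{Introduction}

A model that learns from a checker learns by comparison. It tries a problem several times, the checker marks each try, and the model moves toward the tries that passed and away from those that failed. A group with both kinds of try is \emph{split}. Any other group is \emph{silent} and changes nothing. Much effort in training goes into obtaining split groups, on the understanding that enough of them will teach the model the problem.

A small example puts that understanding in doubt. Let the answer be a string of a hundred bits, each drawn from its own trainable coin, and let the checker accept the strings with an even number of ones. With fair coins, half of the tries pass and disagreement is as high as it can be. Yet no single bit is correlated with the mark, so the average update is exactly zero. With slightly biased coins it is exponentially small.

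For Group Relative Policy Optimization (GRPO) \cite{shao}, Bay and Yearick \cite{bay} write the update from a group of $G$ answers, $k$ of them correct, as $\sigma(\bar s_+-\bar s_-)$. Here $\sigma=\sqrt{k(G-k)}/G$ is the standard deviation of the marks, and $\bar s_\pm$ are the mean scores of the correct and incorrect answers. They show that Dr.\,GRPO \cite{liu} and DAPO \cite{yu} differ from GRPO only in how they treat $\sigma$. They read $\sigma$ as the learning signal, and they choose $G$ so that the finite group is faithful to the large-group gradient. The example isolates what this reading leaves open. The contrast $\bar s_+-\bar s_-$ can be pure noise, and existing convergence theorems assume enough structure to exclude that case (\S\ref{sec:related}).

\begin{takeaway}
\textbf{The question.} Suppose that split groups keep arriving and that nothing else is known about the checker. Must the model learn, and how many groups does it take?
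\end{takeaway}

\paragraph{This paper.} It must, and polynomially many suffice. Consider a finite-state softmax policy of size $n$, with initial success rate $p_0$ and a suitable constant step size. For every verifier, with probability $1-\delta$, the success rate passes $1-\varepsilon$ for good within
\begin{equation}\label{eq:headline}
\mathrm{poly}\Big(n,G,\frac1\delta\Big)\log\frac1\varepsilon\ \text{ split groups,}\qquad
\mathrm{poly}\Big(n,G,\frac1\delta\Big)\Big(\frac1{p_0}+\frac1\varepsilon\Big)\log\frac1\varepsilon\ \text{ rollouts.}
\end{equation}
This is the \emph{split-group theorem}. The update is the plain sampled one, with no replay, regularizer, or injected noise. The verifier enters the bound only through $p_0$.

\paragraph{Why the finite group matters.} The expected update does not satisfy \eqref{eq:headline}, so the proof has to use the sampling noise as the source of progress. The contributions are:
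\begin{enumerate}
\item \textbf{The split-group theorem} (\S\ref{sec:main}, Theorem~\ref{thm:main}). The bound \eqref{eq:headline} holds for all three methods and every $G\ge2$. Its dependence on $p_0$ and $\varepsilon$ is optimal up to the logarithm.
\item \textbf{Log-linear policies without separability} (Theorem~\ref{thm:loglinear}). Distinct features of equal length give global convergence for every verifier and every starting point. For position--token features on top of an arbitrary base model, the bound is again polynomial.
\item \textbf{A way through plateaus of any order} (\S\S\ref{sec:volume}--\ref{sec:exit}). A conserved volume bounds the time spent on plateaus by a polynomial in the dimension, however many derivatives vanish there.
\item \textbf{A price for large groups} (\S\ref{sec:lower}, Theorem~\ref{thm:lower}). On $m$-bit parity at step size $\eta$, at least order $\min\{G/\eta^2,2^m/\eta\}/m$ updates are needed. The large-group limit needs order $2^m/\eta$.
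\end{enumerate}

\section{Three Methods, One Sequence of Split Groups}\label{sec:setup}

The setting is that of \cite{bay}: one prompt, binary rewards, and on-policy steps, with clipping, length normalization, and the KL penalty left out.

\paragraph{Answers and rewards.} The set $\Y$ of answers is finite. A \emph{verifier} is any non-constant function $R:\Y\to\{0,1\}$. The policy $\pi_\theta$, $\theta\in\mathbb R^d$, has scores $s_y=\nabla\log\pi_\theta(y)$. Write
\[
p=\pi_\theta(R=1),\qquad q=1-p,\qquad \ell=\log(p/q).
\]
Let $\pi^+$ and $\pi^-$ be the policy conditioned on a correct and on an incorrect answer, with expectations $\E_+$ and $\E_-$. Then $\E_+s=\nabla\log p$ and $\E_-s=\nabla\log q$, so $\nabla\ell=\E_+s-\E_-s$.

\paragraph{The update.} A silent group leaves $\theta$ alone, so time is counted in split groups:
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t+\eta g_t,\qquad g=c_k(\bar s_+-\bar s_-),\qquad \frac1{2G}\le c_k\le1\quad(0<k<G).
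\end{equation}
By the identity of \cite{bay}, GRPO has $c_k=\sigma$ and Dr.\,GRPO has $c_k=\sigma^2$. Both lie in the stated range. DAPO redraws silent groups, so on this clock it coincides with GRPO. The upper bounds hold for any fixed coefficients in that range. A subscript $t$ means evaluation at $\theta_t$.

\paragraph{Finite-state policies.} An answer is a path from the start state to a terminal state of a finite acyclic multigraph. The edges leaving a state $z$ are its tokens. Each non-terminal state has its own logit vector $\theta_z$ and draws the next token from $\pi_z=\mathrm{softmax}(\theta_z)$, and $d$ is the total number of logits. For example, the state may record the position and the last few tokens. The verifier sees the whole path, so \emph{the state need not determine the reward}. There can be exponentially many answers and doubly exponentially many verifiers.

\paragraph{Log-linear policies.} Given a base model $\base>0$ and features $\phi:\Y\to\mathbb R^d$, set $\pi_\theta(y)\propto\base(y)e^{\langle\theta,\phi(y)\rangle}$. For strings $\Y=\mathcal V^m$, the \emph{position--token} features are $\phi_{i,a}(y)=\mathbf 1\{y_i=a\}$.

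\section{Split Groups Are Enough}\label{sec:main}

\begin{theorem}[The split-group theorem]\label{thm:main}
There is an absolute constant $C$ with the following property. Take any finite-state policy, any verifier, any $G\ge2$, and any rule \eqref{eq:update}. Let $n\ge\max\{d,2\}$, and let $\theta_0$ be uniform on a cube of side at least $2^{-n}$ inside $[-n,n]^d$. For $0<\delta\le\frac12$ and $0<\eta\le(\delta/(nG))^C$, put
\[
T_*=(nG/\delta)^C\,\eta^{-2}\log^3(1/\eta).
\]
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\delta$, one has $p_t\ge p_0/e$ for all $t$, and
\[
1-p_t\le\exp\Big(-\frac{\eta\,(t-T_*)}{Gn^C}\Big)\qquad\text{for all }t\ge T_*.
\]
\item For each $0<\varepsilon\le\frac12$, with probability at least $1-\delta$, the success rate is at least $1-\varepsilon$ at all times after $T_*(1/p_0+1/\varepsilon)\log(1/\varepsilon)$ rollouts, counting those in silent groups.
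\end{enumerate}
\end{theorem}

The largest permitted $\eta$ gives \eqref{eq:headline}. It does not depend on the verifier or on $\varepsilon$. For log-linear policies the starting point need not be random.

\begin{theorem}[Log-linear policies]\label{thm:loglinear}
The conclusions of Theorem~\ref{thm:main} hold from every fixed $\theta_0$ in the following cases.
\begin{enumerate}[label=(\roman*)]
\item The features are position--token features, and $n\ge\max\{d,\|\theta_0\|_\infty,\log(1/\min_y\base(y))\}$.
\item All features have the same Euclidean length, and no correct answer has the same features as an incorrect one. Here $n$ is a finite constant depending on $\phi$, $\base$, $\theta_0$, $G$, and $(c_k)$.
\end{enumerate}
\end{theorem}

Both theorems rest on five properties. They involve a smooth function $U(\theta)$, which will be twice the total log-partition function, and a number $\Lambda\ge\max\{2,d,\log|\Y|,|\ell(0)|\}$. Norms are Euclidean or operator norms.
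\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item \emph{Smoothness.} The functions $U$ and $\log\pi_\theta(y)$ are smooth, and their partial derivatives of orders $1$ to $5$ are bounded by $\Lambda$.
\item \emph{Conservation.} For every $y$, $\dv(e^U\nabla\pi_\theta(y))=0$ and $(\nabla^2\log\pi_\theta(y))\,s_y=-\frac12(\nabla^2U)\,s_y$.
\item \emph{Contrast.} If $R(y)\ne R(y')$, then $\|s_y-s_{y'}\|\ge1/\Lambda$. Also,
\[
\|\E_+\nabla^2\log\pi-\E_-\nabla^2\log\pi\|\le\Lambda\|\nabla\ell\|.
\]
\item \emph{Confinement.} Let $\eta\le1$, $t\ge1$, and $L\ge\max\{1,\log t,\|\theta_0\|\}$. If every answer used in the first $t$ updates had probability at least $e^{-L}$ under the policy that drew it, then $\|\theta_t\|\le\Lambda L$.
\item \emph{A final slope.} $\|\nabla\ell\|\ge1/\Lambda$ wherever $\ell\ge\Lambda$.
\end{enumerate}
Property (P5) applies only when the failure rate is already below $e^{-\Lambda}$. The difficulty is to get there.

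\begin{theorem}[General form]\label{thm:general}
Assume (P1)--(P5) and $\|\theta_0\|\le\Lambda$. Suppose either that $\theta_0$ has a density bounded by $\eta^{-4\Lambda}$, or that $g$ is a function of the sampled group alone. Then the conclusions of Theorem~\ref{thm:main} hold with $n=\Lambda$.
\end{theorem}

Sections~\ref{sec:volume}--\ref{sec:rollouts} prove Theorem~\ref{thm:general}, and \S\ref{sec:classes} verifies the five properties. In \S\S\ref{sec:volume}--\ref{sec:rollouts}, $K$ denotes $\Lambda G$ raised to an absolute constant power, which may grow from line to line, and $O(x)$ denotes a quantity of norm at most $Kx$. The constant $C$ is chosen last. In particular, one update changes each of $\theta$ and $\ell$ by less than $1$.

\section{The Update Preserves a Volume}\label{sec:volume}

Let $P_\theta(\by)$ be the law of a group $\by=(y_1,\dots,y_G)$ conditioned on being split. Under it the number of correct answers has law $\omega_k(\ell)\propto\binom Gke^{k\ell}$, $0<k<G$. Define
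\[
w(\ell)=\sum_k\omega_kc_k\in\Big[\frac1{2G},1\Big],\qquad J=\int_0^\ell w,\qquad b=\E g,\qquad M=\E gg^\top,\qquad H=\nabla^2J,
\]
where the expectations are under $P_\theta$. The conserved volume has density
\[
\nu_0=e^Upq/w.
\]

\begin{lemma}[One split group]\label{lem:moments}
The derivatives of orders $1$ to $5$ of $\log p$, $\log q$, $J$, $\log\nu_0$, and $\log P_\theta(\by)$ are $O(1)$. For a fixed group, so are $g$ and its derivatives up to order $4$. Moreover,
\begin{equation}\label{eq:noise}
b=w\nabla\ell=\nabla J,\qquad \tr M\ge1/K,\qquad H\preceq KM+K\|b\|I.
\end{equation}
\end{lemma}

\begin{proof}
A ratio $\partial^\alpha\pi/\pi$ is a fixed polynomial in the derivatives of $\log\pi$, so it is $O(1)$ for $|\alpha|\le5$. Hence so is $\partial^\alpha p/p=\E_+[\partial^\alpha\pi/\pi]$, and so are the derivatives of $\log p$. The same holds for $\log q$. The derivatives of $\log\omega_k$ in $\ell$ are $k-\E k$ and, up to sign, cumulants of a variable in $[1,G]$. The derivative bounds now follow from $P_\theta(\by)=\omega_k\binom Gk^{-1}p^{-k}q^{k-G}\prod_i\pi_\theta(y_i)$.

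Given $k$, the correct and incorrect answers are independent samples from $\pi^+$ and $\pi^-$. This gives $b=w\nabla\ell$. With $\Sigma_\pm$ the covariance of the score under $\pi^\pm$, it also gives
\begin{equation}\label{eq:M}
M=\sum_k\omega_kc_k^2\Big(\frac{\Sigma_+}k+\frac{\Sigma_-}{G-k}+\nabla\ell\,\nabla\ell^\top\Big)\succeq\frac{\Sigma_++\Sigma_-+\nabla\ell\,\nabla\ell^\top}{4G^3}.
\end{equation}
The last numerator has trace $\E\|s_y-s_{y'}\|^2\ge\Lambda^{-2}$, where $y\sim\pi^+$ and $y'\sim\pi^-$ are independent. Finally, $H=w\nabla^2\ell+w'\nabla\ell\,\nabla\ell^\top$ and
\[
\nabla^2\ell=\Sigma_+-\Sigma_-+\E_+\nabla^2\log\pi-\E_-\nabla^2\log\pi.
\]
By (P3), $H\preceq\Sigma_++K\|b\|I$, and $\Sigma_+\preceq KM$ by \eqref{eq:M}.
\end{proof}

For a symmetric matrix field $X$, write $(\dv X)_j=\sum_i\partial_iX_{ij}$.

\begin{lemma}[The conserved volume]\label{lem:volume}
One has $\dv(\nu_0b)=0$, and
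\[
\tr H=O(\|b\|),\qquad \dv(\nu_0M)=\nu_0\,O(\|b\|),\qquad \dv\dv(\nu_0M)=\nu_0\,O(\|b\|+\|H\|).
\]
\end{lemma}

\begin{proof}
The field $\nu_0b=e^U\nabla p$ is divergence-free by (P2). Hence $\tr H=\dv b=-\langle\nabla\log\nu_0,b\rangle$.

Call $X$ \emph{admissible} if $\dv(e^UpqX)=e^UD\nabla p$ for a matrix field $D$, where $X$, $D$, and their first derivatives are $O(1)$. If $X$ is admissible and $a,a',a''$ are $O(1)$, then $a(\ell)X$ is admissible, with $aD+a'X$ in place of $D$.

For a divergence-free field $u$ and a function $f$, one has $\dv(u\,\nabla f^\top)=(\nabla^2f)u$. Taking $u=e^U\nabla p$ and $f=\ell$ shows that $\nabla\ell\,\nabla\ell^\top$ is admissible. Next,
\[
p\Sigma_+=\sum_{R(y)=1}\nabla\pi_\theta(y)\,s_y^\top-\nabla p\,(\nabla\log p)^\top.
\]
The same rule and both parts of (P2) give $\dv(e^Up\Sigma_+)=-e^U(\frac12\nabla^2U+\nabla^2\log p)\nabla p$. So $\Sigma_+$ is admissible, with $D=-q(\frac12\nabla^2U+\nabla^2\log p)-p\Sigma_+$. By symmetry, so is $\Sigma_-$.

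By \eqref{eq:M}, $M/w$ is admissible, which says that $\dv(\nu_0M)=\nu_0Db$. Taking one more divergence gives the last claim.
\end{proof}

The simplest case shows where the volume comes from. Let $G=2$, and let the policy be log-linear with features of equal length. Then $\nu_0P_\theta(y,y')$ is proportional to $e^{\langle\theta,\phi(y)+\phi(y')\rangle}$. The update is parallel to $\phi(y)-\phi(y')$, which is orthogonal to $\phi(y)+\phi(y')$. So in this case $\nu_0$ is exactly invariant under the sampled step, at any step size.

\section{The Noise Does Not Push the Run Downhill}\label{sec:flat}

Noise moves $\theta$ a unit distance in about $\eta^{-2}$ steps. The usual descent inequality allows a loss of order $\eta^2$ per step, which over that time could erase all progress. This section shows that the true loss is much smaller, because a run that lasts so long sees almost no curvature.

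Through Lemma~\ref{lem:exit}, assume that $\|\theta_0\|\le2\Lambda$ and that $\theta_0$ has a density bounded by $\eta^{-4\Lambda}$. Fix an integer $T\in[\eta^{-2},\eta^{-3}]$, and set
\[
\lambda=\log\frac1\eta,\qquad B=\Lambda+2+\max_{\|\theta\|\le2\Lambda}|\ell(\theta)|,\qquad L=4\lambda+2\Lambda+B+\log(2G),\qquad \varrho=\Lambda L.
\]
Then $B\le K$ and $\varrho\le K\lambda$. Let $\tau$ be the first time at which $|\ell_t|\ge B$, or $\|\theta_t\|>\varrho$, or $t=T$. Note that $\tau\ge1$. No constant $K$ below depends on $T$.

\begin{lemma}[A long run is flat]\label{lem:flat}
\[
\E\sum_{t<\tau}\|b_t\|^2\le K\eta T,\qquad \E\sum_{t<\tau}\|b_t\|\le K\eta^{1/2}T,\qquad \E\sum_{t<\tau}\|H_t\|\le K\eta^{1/28}T.
\]
\end{lemma}

\begin{proof}
The conditional mean of $J_{t+1}-J_t$ is at least $\eta\|b_t\|^2-K\eta^2$, and $|J_t|\le B+1$ for $t\le\tau$. Summing and using $\eta^2T\ge1$ gives the first bound. The second follows by Cauchy--Schwarz.

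For the third, let $f(x)=\max\{x,0\}^4$ and $r=\eta^{1/4}$, and consider
\[
V(\theta)=\frac{b^\top f(H)\,b}{r^2+\|b\|^2}=\tr\big(f(H)\,\Phi(b/r)\big),\qquad \Phi(\zeta)=\frac{\zeta\zeta^\top}{1+\|\zeta\|^2}.
\]
This measures how well the gradient is aligned with directions of positive curvature.

\emph{Regularity.} Multiply $f$ by a smooth cutoff equal to $1$ on an interval $[-K,K]$ that contains the spectrum of every $H$. The product has four derivatives in $L^2$, so its Fourier transform satisfies $\int(1+|\xi|^3)|\hat f(\xi)|\,d\xi\le K$ by Cauchy--Schwarz and Plancherel. By Duhamel's formula, the $j$-th derivative of $H\mapsto e^{i\xi H}$ has norm at most $|\xi|^j$. Fourier inversion shows that $f(H(\theta))$ is $C^3$, with derivatives $O(1)$.

The map $\Phi$ and its first three derivatives are $O(1)$. Each of $\Phi(\zeta)$, $D\Phi(\zeta)$, and $D^2\Phi(\zeta)-D^2\Phi(0)$ is $O(\|\zeta\|)$, and $D^2\Phi(0)[u,u]=2uu^\top$. The chain rule therefore gives
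\begin{equation}\label{eq:V2}
V=O(1),\qquad \nabla^2V=2r^{-2}Hf(H)H+O(\|b\|/r^3),\qquad \nabla^3V=O(r^{-3}).
\end{equation}

\emph{The first-order term.} Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $H$, and let $b^{(i)}$ be the coordinates of $b$ in an orthonormal eigenbasis. Put $a_i=(b^{(i)})^2/(r^2+\|b\|^2)$. Let $\mu$ be a random variable equal to $\mu_i$ with probability $a_i$, and to $0$ with the remaining probability. The derivative of $b$ along $b$ is $Hb$. So with $f(H)$ held fixed, the derivative of $V$ along $b$ is
\[
2\sum_ia_if(\mu_i)\mu_i-2\Big(\sum_ia_if(\mu_i)\Big)\Big(\sum_ia_i\mu_i\Big)=2\operatorname{Cov}(f(\mu),\mu).
\]
This is nonnegative because $f$ is nondecreasing. The variation of $f(H)$ adds $O(\|b\|^3/(r^2+\|b\|^2))$. Hence
\begin{equation}\label{eq:V1}
\langle\nabla V,b\rangle\ge-K\|b\|^2/r.
\end{equation}

\emph{Summation.} Put $Q=\tr(Hf(H)HM)$. By \eqref{eq:V2}, \eqref{eq:V1}, and Taylor's theorem, the conditional mean of $V_{t+1}-V_t$ is at least
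\[
\frac{\eta^2}{r^2}Q_t-K\Big(\frac{\eta\|b_t\|^2}r+\frac{\eta^2\|b_t\|}{r^3}+\frac{\eta^3}{r^3}\Big).
\]
Summing up to $\tau$ and using the first two bounds,
\[
\E\sum_{t<\tau}Q_t\le K\big(r^2\eta^{-2}+rT+\eta^{1/2}T/r+\eta T/r\big)\le K\eta^{1/4}T.
\]
Let $x=\max\{0,\mu_1,\dots,\mu_d\}$, and let $u$ be a top unit eigenvector of $H$. Then $Q\ge x^6u^\top Mu$, and \eqref{eq:noise} gives $x\le Ku^\top Mu+K\|b\|$. Thus $x^7\le KQ+K\|b\|$, and H\"older's inequality gives $\E\sum_{t<\tau}x_t\le K\eta^{1/28}T$. Since $\tr H=O(\|b\|)$, the negative eigenvalues are controlled by the positive ones: $\|H\|\le dx+K\|b\|$.
\end{proof}

\begin{lemma}[No ground is lost]\label{lem:loss}
With probability at least $1-K\eta^{1/28}(\eta^2T)$, one has $\ell_{t'}\ge\ell_t-\frac12$ for all $t\le t'\le\tau$.
\end{lemma}

\begin{proof}
Taylor's theorem gives
\[
J_{t+1}-J_t\ge\eta\langle b_t,g_t-b_t\rangle-K\eta^2\|H_t\|-K\eta^3.
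\]
The first terms on the right sum to a martingale. By Doob's inequality and Lemma~\ref{lem:flat}, its largest absolute value up to $\tau$ has mean at most $K(\eta^3T)^{1/2}\le K\eta^{1/2}(\eta^2T)$. By the same lemma, $\E\max_{t\le t'\le\tau}(J_t-J_{t'})\le K\eta^{1/28}(\eta^2T)$. A fall of $\frac12$ in $\ell$ is a fall of at least $1/(4G)$ in $J$. Markov's inequality finishes the proof.
\end{proof}

\section{No Plateau Can Hold the Run}\label{sec:exit}

The noise increases $\|\theta\|^2$ by $\eta^2\tr M$ per step on average. A run can stay in a ball only if the mean update pulls it inward just as fast. A pull of size about $\eta$ would do this, and Lemma~\ref{lem:flat} is too coarse to exclude it. The conserved volume does exclude it.

Put $\psi=-\|\theta\|^2/(2\varrho^2)$ and $\nu=e^\psi\nu_0$. Let $\mathcal B$ be the centered ball of radius $\varrho+1$, which contains $\theta_0,\dots,\theta_\tau$. For every group, the map $\theta\mapsto\theta+\eta g$ is a diffeomorphism of $\mathbb R^d$, since $\eta\|\nabla g\|\le\frac12$. So one random update carries the measure with density $\nu$ to a measure with a positive density. Write that density as $N\nu$.

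\begin{lemma}[One step of the volume]\label{lem:N}
On $\mathcal B$ one has $N=1+O(\eta)$. For $\|\theta\|\le\varrho$,
\[
1-N(\theta)\ge-\eta\varrho^{-2}\langle b,\theta\rangle-K\eta^2\big(\|b\|+\|H\|+\eta\big).
\]
\end{lemma}

\begin{proof}
Fix a group $\by$ and let $F(\theta)=\nu(\theta)P_\theta(\by)$. For $0\le h\le\eta$, the image of the density $F$ under $\theta\mapsto\theta+hg$ is
\[
F_h(\theta)=\frac{F(X_h)}{\det(I+h\nabla g(X_h))},\qquad\text{where }X_h+hg(X_h)=\theta.
\]
Here $\partial_hX_h=-(I+h\nabla g)^{-1}g$. By Lemma~\ref{lem:moments}, for $\theta\in\mathcal B$ the first three $h$-derivatives of $X_h$ and of $\log F_h(\theta)$ are $O(1)$. Hence $\partial_h^3F_h(\theta)=O(F(\theta))$.

For a smooth compactly supported $\varphi$, one has $\int\varphi F_h=\int\varphi(\theta+hg)F$. Differentiating at $h=0$ and integrating by parts shows that the first two derivatives of $F_h$ there are $-\dv(Fg)$ and $\dv\dv(Fgg^\top)$. Summing the Taylor expansions over groups,
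\[
N\nu=\nu-\eta\dv(\nu b)+\tfrac12\eta^2\dv\dv(\nu M)+O(\eta^3\nu)\qquad\text{on }\mathcal B.
\]
By Lemma~\ref{lem:volume} and the product rule,
\[
N-1=-\eta\langle b,\nabla\psi\rangle+\tfrac12\eta^2\big[\tr(M\nabla^2\psi)+\nabla\psi^\top M\nabla\psi\big]+\eta^2\,O(\|b\|+\|H\|+\eta).
\]
The bracket equals $-\varrho^{-2}\tr M+\varrho^{-4}\theta^\top M\theta$, which is nonpositive for $\|\theta\|\le\varrho$.
\end{proof}

\begin{lemma}[The run leaves]\label{lem:exit}
$\E\tau\le K\lambda^3\eta^{-2}+K\lambda^2\eta^{1/28}T$.
\end{lemma}

\begin{proof}
Let $\E_\theta$ denote expectation for the run started at $\theta$, and put $Z_t=\prod_{j=1}^tN(\theta_j)^{-1}$. The definition of $N$ says that $\int\nu(\theta)\,\E_\theta[\varphi(\theta_1)/N(\theta_1)]\,d\theta=\int\nu\varphi$ for every measurable $\varphi\ge0$. By induction,
\[
\int\nu(\theta)\,\E_\theta\big[Z_t\mathbf 1_{\mathcal B}(\theta_t)\big]\,d\theta=\int_{\mathcal B}\nu\qquad\text{for every }t.
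\]
The density of $\theta_0$ is at most $\eta^{-4\Lambda}\nu/\inf_{\mathcal B}\nu$, and $\log\nu$ is $K$-Lipschitz on $\mathcal B$. Therefore
\[
\E Z_\tau\le\sum_{t=1}^T\E\big[Z_t\mathbf 1_{\mathcal B}(\theta_t)\big]\le T\eta^{-4\Lambda}\operatorname{vol}(\mathcal B)\,\frac{\sup_{\mathcal B}\nu}{\inf_{\mathcal B}\nu}\le e^{K\lambda}.
\]
Since $1-N\le-\log N$, Jensen's inequality gives $\E\sum_{t=1}^\tau(1-N(\theta_t))\le K\lambda$. Shifting the range to $0\le t<\tau$ changes the sum by $O(\eta)$. Lemmas~\ref{lem:N} and~\ref{lem:flat} now bound the total inward pull:
\begin{equation}\label{eq:pull}
-\eta\,\E\sum_{t<\tau}\langle b_t,\theta_t\rangle\le K\varrho^2\big(\lambda+\eta^{2+1/28}T\big).
\end{equation}
On the other hand,
\[
(\varrho+1)^2\ge\E\|\theta_\tau\|^2-\E\|\theta_0\|^2=2\eta\,\E\sum_{t<\tau}\langle b_t,\theta_t\rangle+\eta^2\,\E\sum_{t<\tau}\tr M_t.
\]
Combine this with \eqref{eq:pull}, $\tr M\ge1/K$, and $\varrho\le K\lambda$.
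\end{proof}

\begin{proposition}[The exit is at the top]\label{prop:top}
Assume the hypotheses of Theorem~\ref{thm:general}, and let $\tau_1$ be the first time at which $\ell_t\ge B-1$. There is a deterministic $T\le K\lambda^3/(\delta\eta^2)$ such that, with probability at least $1-\delta/4$, one has $\tau_1\le T$ and $\ell_{t'}\ge\ell_t-1$ for all $t\le t'\le\tau_1$.
\end{proposition}

\begin{proof}
First let $\theta_0$ have a density as in \S\ref{sec:flat}. Take $T=\lceil K_0\lambda^3/(\delta\eta^2)\rceil$, where $K_0$ is eight times the constant of Lemma~\ref{lem:exit}. For large $C$ this lies in $[\eta^{-2},\eta^{-3}]$. Markov's inequality gives
\[
\Prob(\tau=T)\le\delta/8+K\lambda^2\eta^{1/28}.
\]
Before $\tau$, $\min\{p,q\}\ge e^{-B}/2$. So the chance that the next split group contains an answer of probability below $e^{-L}$ is at most $2Ge^B|\Y|e^{-L}\le\eta^4$. By (P4), $\Prob(\|\theta_\tau\|>\varrho)\le T\eta^4\le\eta$.

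Outside these two events, $|\ell_\tau|\ge B$. Lemma~\ref{lem:loss} fails with probability at most $K\lambda^3\eta^{1/28}/\delta$. When it holds, $\ell_\tau\ge\ell_0-\frac12>-B$. For large $C$, then, with probability at least $1-\delta/6$ the run reaches $\ell\ge B$ by time $T$ and never falls by more than $\frac12$ on the way.

Now suppose instead that $g$ depends only on the group. Start a second run at $\theta_0+\xi$, with $\xi$ independent and uniform on $[0,\eta^4]^d$. The argument above applies to that run. As long as the two runs draw the same groups, their parameters differ by exactly $\xi$. The laws of their next groups then differ by $O(\eta^4)$ in total variation, by Lemma~\ref{lem:moments}. So the runs can be coupled to draw the same first $T$ groups with probability $1-O(\eta)$. On that event their log-odds differ by $O(\eta^4)\le\frac14$ throughout, which proves the claim.
\end{proof}

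\begin{takeaway}
\textbf{The mechanism.} The run starts between a floor and a ceiling on its log-odds. It cannot stay there, because the mean update cannot cancel the spreading caused by split groups. It cannot leave sideways, because very unlikely answers are not sampled. It cannot leave through the floor, because a long run is flat. Only the ceiling remains.
\end{takeaway}

\section{How Many Rollouts a Prompt Needs}\label{sec:rollouts}

Above the ceiling the gradient is large, and it takes over from the noise. Put $v=\eta/(4G\Lambda^2)$.

\begin{lemma}[A solved prompt stays solved]\label{lem:end}
From any starting point with $\ell_0\ge\Lambda+1$, with probability at least $1-\exp(-\eta^{-1/2})$, one has $\ell_t\ge\ell_0-1+vt$ for all $t$.
\end{lemma}

\begin{proof}
While $\ell_t\ge\Lambda$, (P5) shows that $\ell_{t+1}-\ell_t$ has conditional mean at least $2v-K\eta^2$. The variable $x=\eta^{-1/2}(\ell_{t+1}-\ell_t-v)$ is $O(\eta^{1/2})$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the conditional mean of $e^{-x}$ is at most $1-\eta^{-1/2}v+K\eta\le1$. So $\exp(-\eta^{-1/2}(\ell_t-\ell_0-vt))$, stopped at the first violation of the claim, is a supermartingale. The maximal inequality gives the bound.
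\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For large $C$, the failure probability in Lemma~\ref{lem:end} is at most $\delta/4$. Apply that lemma at the time $\tau_1$ of Proposition~\ref{prop:top}. With probability at least $1-\delta/2$, the conclusion of the proposition holds and
\begin{equation}\label{eq:climb}
\ell_t\ge B-2+v(t-\tau_1)\ge|\ell_0|+v(t-\tau_1)\qquad\text{for all }t\ge\tau_1.
\end{equation}
Then $\ell_t\ge\ell_0-1$ for all $t$, so $p_t\ge p_0/e$. Also $1-p_t\le e^{-\ell_t}\le e^{-v(t-T)}$ for $t\ge T$. This proves (a).

For (b), put $\ell^*=1+\log(1/\varepsilon)$, and let $\tau_2$ be the first time at which $\ell_t\ge\ell^*$. On the event above, $\tau_2\le T'=T+\lceil\ell^*/v\rceil$. After $\tau_2$ the log-odds stays at least $\ell^*-1$, so the failure rate stays at most $\varepsilon$. If $\ell^*\le B-1$, this follows from Proposition~\ref{prop:top} and \eqref{eq:climb}. Otherwise it follows from Lemma~\ref{lem:end} applied at $\tau_2$, at a further cost of $\delta/4$ in probability.

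A group is split with probability at least $2pq\ge\min\{p,q\}$. When $p_t\ge p_0/e$ and $\ell_t<\ell^*$, the next update therefore costs at most $4G(1/p_0+1/\varepsilon)$ rollouts in expectation. Apply Markov's inequality conditionally on $\theta_0$. With probability at least $1-\delta/4$, all such updates with $t<T'$ together cost at most $16GT'(1/p_0+1/\varepsilon)/\delta$ rollouts. For large $C$ this is within the stated bound.
\end{proof}

Neither $1/p_0$ nor $1/\varepsilon$ can be removed. Nothing moves until the first correct rollout, which takes order $1/p_0$ draws. If the failure rate starts above $\varepsilon$, the update that first takes it below $\varepsilon$ is made at a failure rate of at most $e\varepsilon$. The first update made at such a rate has to wait for an incorrect rollout, which takes order $1/\varepsilon$ draws.

\section{Softmax Policies Have the Five Properties}\label{sec:classes}

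One identity underlies (P2) in both classes. Let $A$ be the log-partition function of a log-linear distribution whose features have equal length. Then $\tr\nabla^2A=\|\phi\|^2-\|\nabla A\|^2$, so every score $s=\phi-\nabla A$ satisfies
\begin{equation}\label{eq:sphere}
\|s\|^2-\tr\nabla^2A+2\langle\nabla A,s\rangle=0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $A_z=\log\sum_ae^{\theta_{z,a}}$ and $U=2\sum_zA_z$. It suffices to verify (P1)--(P5) with $\Lambda$ a fixed power of $n$, since the density of $\theta_0$ is at most $2^{n^2}$. An answer is determined by its set of edges, so $\log|\Y|\le d$. At $\theta=0$ every answer has probability at least $e^{-d}$, so $|\ell(0)|\le d$.

\emph{(P1) and (P2).} If $y$ takes token $a$ at state $z$, then block $z$ of $s_y$ is $e_a-\pi_z$. Blocks of unvisited states vanish, and $\nabla^2\log\pi_\theta(y)=-\sum_{z\in y}\nabla^2A_z$. The derivatives of $A_z$ are cumulants of indicator variables. This gives (P1) and the second part of (P2). For the first part,
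\[
\frac{\dv(e^U\nabla\pi_\theta(y))}{e^U\pi_\theta(y)}=\|s_y\|^2+\tr\nabla^2\log\pi_\theta(y)+\langle\nabla U,s_y\rangle,
\]
which is the sum over visited states of \eqref{eq:sphere} with one-hot features.

\emph{(P3).} Two distinct answers first part at some state, with tokens $a\ne a'$. In that block their scores differ by $e_a-e_{a'}$, which has norm $\sqrt2$.

Next, let $\Delta_z=\pi^+(z\in y)-\pi^-(z\in y)$. The corresponding difference for the edge $(z,a)$ is $\partial_{z,a}\ell+\pi_z(a)\Delta_z$. So $\Delta$ vanishes at the start state, and elsewhere
\[
\Delta_z=\sum_{(z',a)\text{ entering }z}\big(\partial_{z',a}\ell+\pi_{z'}(a)\Delta_{z'}\big).
\]
Unroll this recursion along the acyclic graph. The coefficient of $\partial_{z',a}\ell$ in $\Delta_z$ is the probability of reaching $z$ after taking $(z',a)$, so $|\Delta_z|\le\sqrt d\,\|\nabla\ell\|$. The matrix in (P3) is block diagonal with blocks $-\Delta_z\nabla^2A_z$, and it obeys the same bound.

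\emph{(P4).} An update moves each logit by at most $1$ and preserves the mean of each block, which therefore stays in $[-L,L]$. If $\theta_{z,a}<-2L$, then $\pi_z(a)<e^{-L}$. In that case no answer in the group uses $(z,a)$, and the logit moves by at most $e^{-L}\le1/t$. So during the first $t$ updates every logit is at least $-2L-2\ge-4L$. Because block means are preserved, every logit is also at most $5dL$.

\emph{(P5).} Let $\beta=4d+2$, suppose $\ell\ge\beta$, and put $u_{z,a}=\max\{\log\pi_z(a),-\beta\}$. Then
\[
\langle u,s_y\rangle=\sum_{(z,a)\in y}u_{z,a}+\sum_{z\in y}\big(-\langle\pi_z,u_z\rangle\big).
\]
Each term of the second sum lies between $0$ and the entropy of $\pi_z$, so that sum lies in $[0,d]$. The first sum lies between $\log\pi_\theta(y)$ and $\max\{\log\pi_\theta(y),-\beta\}$. An incorrect answer has probability at most $q\le e^{-\beta}$, so $\E_-\langle u,s\rangle\le d-\beta$. For correct answers,
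\[
\E_+\langle u,s\rangle\ge\E_+\log\pi_\theta(y)\ge\log p-\log|\Y|\ge-1-d.
\]
Hence $\langle u,\nabla\ell\rangle\ge\beta/2$. Since $\|u\|\le\beta\sqrt d$, this gives $\|\nabla\ell\|\ge1/(2\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglinear}]
Put $U=2A$. In both cases the features have equal length, and $\nabla^2\log\pi_\theta(y)=-\nabla^2A$ for every $y$. With \eqref{eq:sphere} and the distinctness of correct and incorrect features, this gives (P1)--(P3). The term $\nabla A$ cancels from $\bar s_+-\bar s_-$, so $g$ depends only on the group. It remains to check (P4) and (P5).

\emph{Case (i).} The constants so far are polynomial in $n$, and $|\ell(0)|\le n$. Put $x_{i,a}=\theta_{i,a}-\max_{a'}\theta_{i,a'}$. Since $\sum_y\base(y)e^{\langle x,\phi(y)\rangle}\in[e^{-n},1]$,
\[
|\log\pi_\theta(y)-\langle x,\phi(y)\rangle|\le n.
\]
Block means are again preserved. Under the hypothesis of (P4), a coordinate below $-2L-n$ is not used and so does not move. Property (P4) follows as before.

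For (P5), take $\beta=2(1+d+n)$ and $u_{i,a}=\max\{x_{i,a},-\beta\}$. If $\ell\ge\beta+n$, every incorrect answer has $\langle u,\phi(y)\rangle\le-\beta$, while $\E_+\langle u,\phi\rangle\ge-1-d-n=-\beta/2$. Again $\|\nabla\ell\|\ge1/(2\sqrt d)$.

\emph{Case (ii).} Constants may now depend on the features, the base model, and the rule. Put $\beta_0=\log(1/\min\base)$. Under the hypothesis of (P4), each update satisfies $|\langle\theta_j,g_j\rangle|\le L+\beta_0$, and $g_j$ ranges over a fixed finite set. The argument is that of the perceptron boundedness theorem \cite{block}.

The claim is that a stretch of consecutive updates whose values span a space $W$ of dimension at most $i$ displaces $\theta$ by at most $\kappa_iL$, for constants $\kappa_i$. This is trivial for $W=\{0\}$. Otherwise take the shortest initial part of the stretch that spans $W$. By induction, until its last update $\theta$ stays within $\kappa_{i-1}L$ of the starting point $\theta'$. So $|\langle\theta',g\rangle|$ is at most a constant times $L$ for all $g$ in a spanning set of $W$. There are finitely many such sets, so the projection of $\theta'$ on $W$ has norm at most a constant times $L$. The shortest final part that spans $W$ gives the same bound at the end point. The displacement lies in $W$, which proves the claim and (P4).

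For (P5), let $\gamma\in(0,1]$ be a lower bound on the distance between any two disjoint convex hulls of sets of features. Put $\xi=\gamma/(8|\Y|(1+\|\phi\|))$, and let $S_\pm$ be the nonempty sets of features of the answers with $\pi^\pm(y)\ge\xi$. If $\ell>\beta_0+\log(1/\xi)$, then $\theta$ strictly separates $S_+$ from $S_-$, so their hulls are at least $\gamma$ apart. The mean $\E_\pm\phi$ lies within $2\|\phi\||\Y|\xi\le\gamma/4$ of the hull of $S_\pm$. Hence $\|\nabla\ell\|\ge\gamma/2$.
\end{proof}

\section{What Large Groups Lose}\label{sec:lower}

As $G\to\infty$, the GRPO update tends to $\sqrt{pq}\,\nabla\ell$, the gradient of $2\arcsin\sqrt p$, and the Dr.\,GRPO update tends to $pq\,\nabla\ell=\nabla p$. The opening example shows that neither limit satisfies Theorem~\ref{thm:main}.

\begin{theorem}[Parity]\label{thm:lower}
Let $m\ge2$ and $\Y=\{0,1\}^m$, with one state per position, and let the verifier accept the strings with an even number of ones. Put $x_i=\theta_{i,0}-\theta_{i,1}$. Start from any point with all $|x_i|\le\frac12$, and let $\eta\le1$.
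\begin{enumerate}[label=(\alph*)]
\item Under either large-group update, $|p_t-\frac12|\le2^{-m}$ for all $t\le2^m/(6\eta)$.
\item Under GRPO, Dr.\,GRPO, or DAPO with group size $G$, with probability at least $0.9$, the same bound holds for all
\[
t\le T_0=\frac1{1000m}\min\Big\{\frac G{\eta^2},\frac{2^m}\eta\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Here $p=\frac12(1+\prod_i\tanh(x_i/2))$. On the cube $\max_i|x_i|\le1$, both $|p-\frac12|$ and $|\partial p/\partial x_i|$ are at most $2^{-m-1}$, so $|\partial\ell/\partial x_i|\le3\cdot2^{-m}$. A large-group step from the cube moves $x_i$ by at most $3\eta2^{-m}$. This proves (a).

A sampled step moves $x_i$ by $2\eta c_k(f_+-f_-)$, where $f_\pm$ are the frequencies of $y_i=0$ among the correct and incorrect answers. Given $k$, the difference $f_+-f_-$ has mean $\partial\ell/\partial x_i$ and variance at most
\[
\frac1{4k}+\frac1{4(G-k)}=\frac1{4G\sigma^2}.
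\]
Since $c_k\le\sigma\le\frac12$, a step from the cube has mean at most $3\eta2^{-m}$ in absolute value, and second moment at most $\eta^2(1/G+9\cdot4^{-m})$. Stop the run when it leaves the cube. The means add up to less than $\frac14$ by time $T_0$, so leaving requires the martingale part of some coordinate to exceed $\frac14$ in absolute value. By Kolmogorov's inequality this has probability at most $16m\eta^2T_0(1/G+9\cdot4^{-m})<0.1$.
\end{proof}

In particular, the factor $\eta^{-2}$ in $T_*$ cannot be improved, and some growth with $G$ is unavoidable. The group-size law of \cite{bay} rates this coin-flip prompt as the cheapest kind, with fidelity about $1-1/(2G)$. Here raising the fidelity removes the noise that solves the problem. At a fixed step size, the number of rollouts is at least of order $G^2/(m\eta^2)$ for all $G\le2^m\eta$.

\section{Related Work}\label{sec:related}

\paragraph{What the group update optimizes.} The form \eqref{eq:update} and the reading of disagreement as the learning signal are from \cite{bay}. That the expected update is the gradient of a monotone transform of $p$ is shown in \cite{davis,thrampoulidis}. The function $J$ is the corresponding transform for groups conditioned on being split. Razin et al.\ \cite{razin} show that small reward variance forces a small gradient. Theorem~\ref{thm:main} supplies a converse for the sampled run, although the converse is false for the gradient.

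\paragraph{Global convergence.} The closest analysis is that of Suk and Duan \cite{suk}, who also follow the log-odds of one prompt and call $\nabla\ell$ the gradient gap. Their convergence theorem requires steps that are small compared with the alignment between the update and this gap. On the parity plateau such steps are exponentially small. Tabular guarantees \cite{agarwal,mei2020} assume that the policy observes a Markov state, and with general rewards and transitions even exact gradients can take exponential time \cite{li}. For log-linear bandits with general rewards, Mei et al.\ \cite{mei2023} and Lin et al.\ \cite{lin} assume that a linear function of the features orders the rewards, together with further conditions on the features. For binary rewards, such an ordering requires linear separability. Recent results on binary rewards \cite{mousavi,solvable} treat many prompts with shared parameters, which this paper does not. They assume a unique correct answer per prompt, and \cite{mousavi} obtains a similar dependence on $p_0$ and $\varepsilon$ under a margin condition. None of these results covers an arbitrary verifier.

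\paragraph{Noise and saddle points.} Noise is known to escape strict saddle points in polynomial time \cite{ge}. The last inequality in \eqref{eq:noise} is a form of the condition of Daneshmand et al.\ \cite{daneshmand} that the noise correlates with the escape direction. For degenerate saddles there are local escape results under conditions on the noise \cite{handover}, but finding a fourth-order local optimum is NP-hard in general \cite{anandkumar}. Parity has a saddle of order $m$. Abbe et al.\ \cite{abbe} show that small batches can be more powerful than population gradients, using networks built to simulate learning algorithms. The policy here is an ordinary softmax table.

\paragraph{Lineage.} Rad et al.\ \cite{rad} describe finite-group noise as genetic drift. With $G=2$ and independent bits, the update is a logit version of the compact genetic algorithm \cite{harik}. In games, volume preservation rules out asymptotically stable mixed equilibria \cite{vlatakis}, and noise drives learning toward pure strategies \cite{cauvin}. The principle that an incompressible drift cannot trap a diffusion, however strong the drift, comes from the theory of parabolic equations \cite{nash,iyer}. Section~\ref{sec:exit} adapts that principle to discrete, degenerate, state-dependent noise. Section~\ref{sec:flat} adds what those results do not give, which is the direction of exit.

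\section{Discussion}

The results separate three things that the size of a single update runs together.
\begin{itemize}
\item \textbf{Difficulty sets the waiting time.} The initial success rate determines how long the run waits for a split group. The number of split groups it needs is bounded in terms of the model and the training settings, uniformly over verifiers.
\item \textbf{The treatment of $\sigma$ does not decide learnability.} On one prompt, dividing by $\sigma$, not dividing, and discarding silent groups all lead to the same polynomial guarantee.
\item \textbf{Variance can be useful.} Where the gradient is informative, a larger group estimates it better. Where it is not, the departure of the group from its mean is what moves the run.
\end{itemize}

\paragraph{Limitations.} The exponent $C$ is large and has not been optimized, so the theorem does not recommend a practical step size. Theorem~\ref{thm:main} needs a perturbed starting point. The constant in Theorem~\ref{thm:loglinear}(ii) is not shown to be polynomial in the dimension. Property (P2) is special to the softmax classes studied here and is not claimed for transformers.

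Prompts with separate parameters, as in the controlled run of \cite{bay}, are covered by a union bound. For arbitrary prompts that share parameters, no such theorem is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. H{\aa}stad \cite{hastad} proved that, for formulas with exactly three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which at most $90\%$ of the clauses can be satisfied. Make each clause a prompt, and let all prompts share one policy with an independent bit for each variable. Every prompt starts at success rate $7/8$, and for a satisfiable formula one policy solves them all. Reaching average success $0.95$ in polynomial time on every satisfiable formula would decide H{\aa}stad's problem. The same reduction rules out graded rewards on a single prompt, with the fraction of satisfied clauses as the reward.

\section{Conclusion}

A split group need not point in a useful direction, even on average. For finite-state softmax policies on one prompt, polynomially many split groups nevertheless lead to a correct policy, for every right-or-wrong verifier and for GRPO, Dr.\,GRPO, and DAPO alike. The large-group gradient has no such guarantee. In this setting disagreement is sufficient for learning as well as necessary, and the reason is that the group is finite.

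\end{document}
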